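\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\overline{\operatorname{conv}}}

\title[Pairwise quadratics with indicators]{Pairwise Quadratics with Indicators:\\ Convexification with Three Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Strong convex relaxations for sparse and smooth signal estimation are built from two-variable quadratics with nonnegative variables and indicators. Atamt\"urk, G\'omez and Han showed that two inequalities and the bounds describe the closed convex hull of the epigraph of such a quadratic. In this paper, we give a short proof of their theorem from the definition of the convex hull. One identity writes a point that satisfies the inequalities and has positive indicators as a convex combination of three feasible points. The proof solves no optimization problem, uses no earlier convex hull result, and treats singular and positive definite quadratics together. The same construction extends to M-matrices of any order.

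\medskip
\noindent\textbf{Keywords} Mixed-integer quadratic optimization, convex hull, indicator variables, perspective function, M-matrices.
\end{abstract}

\maketitle


\section{Introduction}

Given parameters $d_1,d_2>0$ with $d_1d_2\geq 1$, we consider the convex quadratic function
\[
q(x)=d_1x_1^2-2x_1x_2+d_2x_2^2
\]
and its epigraph with nonnegative variables and \emph{indicators},
\[
Z^2=\left\{(z,x,s)\in\{0,1\}^2\times\R_+^3:\ q(x)\leq s,\ x_i(1-z_i)=0,\ i=1,2\right\}.
\]

This set arises in signal estimation. A sparse and smooth signal can be estimated from observations $y\in\R_+^n$ on a graph with edge set $A$ by solving
\begin{equation}\label{eq:estimation}
\min_{x\in\R_+^n}\Big\{\|y-x\|_2^2+\lambda\sum_{\{i,j\}\in A}(x_i-x_j)^2:\ \|x\|_0\leq k\Big\},
\end{equation}
where $\lambda>0$ and $\|x\|_0$ counts the nonzero entries of $x$. The Hessian of the objective is a symmetric \emph{M-matrix}: it is positive semidefinite and has no positive off-diagonal entry. Atamt\"urk, G\'omez and Han \cite{AGH} break such an objective into two-variable terms and convexify each of them. Their main theorem \cite[Theorem~1]{AGH} states that the closed convex hull of $Z^2$ is described by the bounds and two inequalities, one for each way of completing the square in $q$.

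\subsection*{Contributions and outline}
In this paper, we give a simpler proof of that theorem, for all admissible $d_1,d_2$. The statement, Theorem~\ref{theo:pair} below, is due to \cite{AGH}. The original proof is indirect: it studies the minimizers of an arbitrary linear objective, and it rests on an earlier theorem for the singular case $d_1d_2=1$. We write down the required convex combination instead. Verifying it takes the expansion of one square, whose cross term vanishes. As a by-product, not needed for Theorem~\ref{theo:pair}, the construction gives the closed convex hull for every symmetric M-matrix (Theorem~\ref{theo:general}).

Section~\ref{sec:background} recalls the perspective function and discusses earlier proofs. Section~\ref{sec:hull} contains the new proof, followed by its extension. Section~\ref{sec:conclusions} concludes.

\subsection*{Notation}
We write $\conv(X)$ for the closed convex hull of $X$. For $r\in\R$, let $r_+=\max\{r,0\}$ and $r_-=\max\{-r,0\}$, so that $r=r_+-r_-$ and $r_+r_-=0$. As in \cite{AGH}, $0/0=0$ and $r/0=\infty$ for $r>0$. The coefficient of a fraction is read as part of its numerator, so a term with coefficient zero vanishes.

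\section{Background}\label{sec:background}

In this section, we record the one elementary formula used in the proof (Section~\ref{sec:perspective}) and review related convex hull arguments (Section~\ref{sec:earlier}).

\subsection{The perspective function}\label{sec:perspective}
The perspective reformulation \cite{FG,GL} strengthens a square by dividing it by an indicator. We use the familiar formula
\begin{equation}\label{eq:persp}
\frac{r_+^2}{\zeta}=\sup_{\alpha\geq 0}\,\left(2\alpha r-\alpha^2\zeta\right),\qquad r\in\R,\ \zeta\geq 0.
\end{equation}
Indeed, the supremum is attained at $\alpha=0$ if $r\leq 0$, is attained at $\alpha=r/\zeta$ if $r,\zeta>0$, and is infinite if $r>0=\zeta$. As a supremum of linear functions, $r_+^2/\zeta$ is closed and convex in $(r,\zeta)$.

\subsection{Convex hull proofs for two-variable quadratics}\label{sec:earlier}
Atamt\"urk and G\'omez \cite{AG18} introduce the function
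\[
f(z_1,z_2,x_1,x_2)=\begin{cases}(x_1-x_2)^2/z_1&\text{if }x_1\geq x_2,\\ (x_1-x_2)^2/z_2&\text{if }x_1\leq x_2,\end{cases}
\]
and show that $f\leq s$ and the bounds describe $\conv(Z^2)$ when $d_1=d_2=1$. They verify convexity across the two pieces, and then minimize each linear objective over both sets. They later derive this case again by lifting supermodular inequalities \cite{AG23}.

For general $d_1,d_2$, the simplest earlier proof that we know is the one in \cite{AGH}. It takes the convexity of $f$ and the whole case $d_1d_2=1$ from \cite{AG18}. For $d_1d_2>1$, it starts from a minimizer of a linear objective over the relaxation, rescales it so that one indicator equals one, and drops one constraint. The remaining problem is split into two cases, which are settled by a first-order condition and two further scaling arguments.

Other approaches go through a larger space. Han et al.\ \cite{HGA} give a disjunctive extended formulation of $\conv(Z^2)$; for a positive cross term, they eliminate the auxiliary variables using the KKT conditions. De Rosa and Khajavirad \cite{DK} convexify all quadratic monomials in two variables at once, and their description distinguishes eight regions. Related sets are treated in \cite{WAGK} for free variables and in \cite{AB,ZOY} for bounded variables. None of the results in this subsection is used in the proofs below.

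\section{Convex hulls via explicit convex combinations}\label{sec:hull}

\subsection{The two-variable case}\label{sec:pair}
Completing the square in $x_1$ or in $x_2$ leads to the two inequalities of \cite{AGH}:
\begin{align}
g_1(z,x)&:=d_1f\Big(z_1,z_2,x_1,\frac{x_2}{d_1}\Big)+\Big(d_2-\frac1{d_1}\Big)\frac{x_2^2}{z_2}\leq s,\label{eq:g1}\\
g_2(z,x)&:=d_2f\Big(z_1,z_2,\frac{x_1}{d_2},x_2\Big)+\Big(d_1-\frac1{d_2}\Big)\frac{x_1^2}{z_1}\leq s.\label{eq:g2}
\end{align}
Observe that exchanging the indices $1$ and $2$ in $z$, $x$ and $d$ exchanges $g_1$ and $g_2$.

\begin{theorem}[Atamt\"urk, G\'omez and Han \cite{AGH}]\label{theo:pair}
For all $d_1,d_2>0$ with $d_1d_2\geq1$,
\[
\conv(Z^2)=\left\{(z,x,s)\in[0,1]^2\times\R_+^3:\ g_1(z,x)\leq s,\ g_2(z,x)\leq s\right\}.
\]
\end{theorem}

\begin{proof}
Let $G$ be the set on the right. With $u=x_1-x_2/d_1$ and $\delta=d_2-1/d_1\geq0$, we have
\[
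q(x)=d_1u^2+\delta x_2^2,\qquad
g_1(z,x)=\frac{d_1u_+^2}{z_1}+\frac{d_1u_-^2}{z_2}+\frac{\delta x_2^2}{z_2}.
\]

\emph{Validity.} Each term of $g_1$ is closed and convex by \eqref{eq:persp}. On $Z^2$, $z_1=0$ forces $u_+=0$, and $z_2=0$ forces $x_2=u_-=0$; hence $g_1=q$ there. The same holds for $g_2$ by symmetry. Thus $G$ is a closed convex set containing $Z^2$.

\emph{Sufficiency.} Let $(z,x,s)\in G$. Increasing $z$ preserves \eqref{eq:g1}--\eqref{eq:g2} and $\conv(Z^2)$ is closed, so we may assume that $z_1,z_2>0$ and, by symmetry, that $z_1\geq z_2$. Write
\[
x=z_1a+z_2b,\qquad\text{where}\quad a=\frac{(u_+,\,0)}{z_1},\quad b=\frac{(x_1-u_+,\,x_2)}{z_2}.
\]
Both vectors are nonnegative, as $u_+\leq x_1$. Since $u_+u_-=0$,
\[
q(a)=\frac{d_1u_+^2}{z_1^2},\qquad
q(a+b)=d_1\Big(\frac{u_+}{z_1}-\frac{u_-}{z_2}\Big)^2+\frac{\delta x_2^2}{z_2^2}
=q(a)+\frac{d_1u_-^2+\delta x_2^2}{z_2^2}.
\]
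Therefore,
\begin{equation}\label{eq:three}
\begin{pmatrix}z\\ x\\ g_1(z,x)\end{pmatrix}
=(1-z_1)\begin{pmatrix}(0,0)\\ (0,0)\\ 0\end{pmatrix}
+(z_1-z_2)\begin{pmatrix}(1,0)\\ a\\ q(a)\end{pmatrix}
+z_2\begin{pmatrix}(1,1)\\ a+b\\ q(a+b)\end{pmatrix}.
\end{equation}
This is a convex combination of three points of $Z^2$. They remain in $Z^2$ when $s-g_1(z,x)\geq0$ is added to their last coordinates, so $(z,x,s)\in\conv(Z^2)$.
\end{proof}

\begin{example}
Let $d_1=d_2=2$, $z=(\frac12,\frac14)$ and $x=(1,1)$, so that $g_1=7$ and $g_2=5$. Here $u=\frac12$, $a=(1,0)$ and $b=(2,4)$. In the coordinates $(z_1,z_2,x_1,x_2,s)$, identity \eqref{eq:three} reads
\[
(\tfrac12,\tfrac14,1,1,7)=\tfrac12\,(0,0,0,0,0)+\tfrac14\,(1,0,1,0,2)+\tfrac14\,(1,1,3,4,26).
\]
\end{example}

\begin{remark}
The ingredients of \eqref{eq:three} have precedents. The weights are those of the Lov\'asz extension \cite{Lovasz}, and explicit convex combinations are an established tool for 0--1 polytopes; see, e.g., \cite{Zuckerberg}. The closest argument is in \cite[Section~4]{AG18}, which treats $(x_1-x_2)^2$ with the bounds $x\leq z$ by optimizing over convex combinations, one indicator at a time. For $d_1=d_2=1$ and $x_1\geq x_2$, the vector $a+b$ corresponds to one of the stationary points computed there. The two signs of $x_1-x_2$ are also handled separately in the conic formulation of $f$ in \cite{AGH}, and $f$ is written as a supremum of linear functions in \cite{AG23}.
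\end{remark}

\subsection{Extension to M-matrices of any order}\label{sec:general}
Now let $Q$ be a symmetric M-matrix of order $n$, possibly singular, let $q(x)=x'Qx$, and consider
\[
Z^n=\left\{(z,x,t)\in\{0,1\}^n\times\R_+^{n+1}:\ q(x)\leq t,\ x_i(1-z_i)=0,\ i=1,\ldots,n\right\}.
\]
In \cite{AGH}, this set is relaxed by decomposing $q$ into two-variable terms. Linear optimization over it is reduced to submodular minimization in \cite{AG18}, for positive definite $Q$ and under a sign condition on the objective. For free continuous variables and positive definite $Q$, Liu et al.\ \cite{LAGK} give a semidefinite relaxation that is exact under a similar sign condition; its polymatroid inequalities are found by sorting $z$ and computing a Cholesky factorization.

Identity \eqref{eq:three} holds because $x$ is split into two nonnegative vectors with nested supports that are orthogonal with respect to $q$. For $d_1d_2>1$, this is the Moreau decomposition \cite{Moreau} of $x$ for the ray $\R_+\times\{0\}$, in the inner product defined by $q$. We now show that such a splitting exists for every $n$. It plays the role of the Cholesky factorization in \cite{LAGK}, and the sign argument in its proof is of a kind familiar from linear complementarity \cite{CPS}.

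\begin{proposition}\label{prop:split}
Every $x\in\R_+^n$ is a sum of vectors $v^1,\ldots,v^n\in\R_+^n$ such that
\begin{enumerate}
\item[(i)] $v^k_i=0$ for $i>k$;
\item[(ii)] $(Qv^k)_i\leq0$ for $i\neq k$;
\item[(iii)] $(v^j)'Qv^k=0$ for $j\neq k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p^n=x$ and, for $k=n,\ldots,1$, choose
\begin{equation}\label{eq:box}
v^k\in\operatorname*{arg\,min}\left\{q(v):\ 0\leq v\leq p^k,\ v_k=p^k_k\right\},\qquad p^{k-1}=p^k-v^k.
\end{equation}
By induction, $p^k\geq0$ and $p^k_i=0$ for $i>k$. Hence each minimum is over a nonempty compact box, (i) holds, and $p^0=0$, so the vectors sum to $x$.

Let $i\neq k$. If $v_i^k>0$, this coordinate can be decreased in \eqref{eq:box}, so $(Qv^k)_i\leq0$ by optimality. If $v^k_i=0$, the same inequality follows from $Q_{ij}\leq0$ for $j\neq i$. This proves (ii).

If $p^{k-1}_i>0$, then $i\neq k$ and $v^k_i$ can be increased in \eqref{eq:box}. Thus $(Qv^k)_i\geq0$, with equality by (ii). So $Qv^k$ vanishes on the support of $p^{k-1}$. As $0\leq v^j\leq p^{k-1}$ for $j<k$, (iii) follows.
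\end{proof}

\begin{theorem}\label{theo:general}
Let $(z,x,t)\in[0,1]^n\times\R_+^{n+1}$, with the variables numbered so that $z_1\geq\cdots\geq z_n$, and split $x$ as in Proposition~\ref{prop:split}. Then $(z,x,t)\in\conv(Z^n)$ if and only if
\begin{equation}\label{eq:general}
\sum_{k=1}^n\frac{q(v^k)}{z_k}\leq t.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Validity.} Fix $\alpha\in\R_+^n$. For $(\bar z,\bar x,\bar t)\in Z^n$, let $w=\sum_k\alpha_k\bar z_kv^k$. From $q(\bar x-w)\geq0$ and (iii), we find
\begin{align*}
\bar t\geq2\bar x'Qw-q(w)
&=\sum_{k=1}^n\left(2\alpha_k\bar z_k\,\bar x'Qv^k-\alpha_k^2q(v^k)\bar z_k\right)\\
&\geq\sum_{k=1}^n\left(2\alpha_k\,\bar x'Qv^k-\alpha_k^2q(v^k)\bar z_k\right).
\end{align*}
The last step holds because $\bar z_k=0$ implies $\bar x_k=0$, and then $\bar x'Qv^k\leq0$ by (ii). The resulting inequality is linear in $(\bar z,\bar x,\bar t)$, so it is valid for $\conv(Z^n)$. At $(z,x,t)$, by (iii), it reads $t\geq\sum_kq(v^k)(2\alpha_k-\alpha_k^2z_k)$. Taking the supremum over $\alpha$ gives \eqref{eq:general}.

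\emph{Sufficiency.} For $0<\varepsilon\leq 1$, replacing each $z_k$ by $\max\{z_k,\varepsilon\}$ preserves the ordering and \eqref{eq:general}. Since $\conv(Z^n)$ is closed, we may thus assume that $z_n>0$. Let $e_j$ be the $j$th unit vector. By (i) and (iii), the points
\[
P_k=\sum_{j=1}^k\Big(e_j,\ \frac{v^j}{z_j},\ \frac{q(v^j)}{z_j^2}\Big),\qquad k=0,\ldots,n,
\]
belong to $Z^n$. With $z_0=1$ and $z_{n+1}=0$, we obtain the convex combination
\[
\sum_{k=0}^n(z_k-z_{k+1})P_k=\Big(z,\ x,\ \sum_{j=1}^n\frac{q(v^j)}{z_j}\Big).
\]
Adding the slack of \eqref{eq:general} to the last coordinate of each $P_k$ completes the proof.
\end{proof}

For the quadratic of Section~\ref{sec:pair}, \eqref{eq:box} gives $v^2=(x_1-u_+,x_2)$ and $v^1=(u_+,0)$, and \eqref{eq:general} reduces to \eqref{eq:g1}.

\section{Conclusions}\label{sec:conclusions}

In this paper we proved the convex hull theorem of Atamt\"urk, G\'omez and Han by exhibiting a convex combination of three points. The proof also explains why two inequalities suffice, although $q$ generally has infinitely many decompositions into squares: one inequality is needed for each ordering of the indicators. For an M-matrix of order $n$, the same construction reduces membership in the closed convex hull to sorting the indicators and minimizing $n$ convex quadratics over boxes. We have not tested whether the resulting inequalities speed up the solution of \eqref{eq:estimation}.

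\end{document}
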